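# Metric Entropy and the Failure of Information Bounds in Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ritov and Bickel constructed a compact set of bounded densities on which $\int p^2$ cannot be estimated at any rate $n^{-\alpha}$, even pointwise. We show that a closed convex model of uniformly bounded densities contains such a set if and only if its $L_2$ metric entropy is not polynomially bounded. If some estimator is $n^{1/2}$ consistent at each point of such a model, the entropy is $O(\varepsilon^{-6})$, and it is $O(\varepsilon^{-4})$ when the densities are also bounded away from zero. Neither exponent can be lowered. The lower bounds hold for every bounded, continuous, strongly convex parameter. For an arbitrary bounded parameter on an arbitrary model of uniformly bounded densities, we give a necessary and sufficient condition for a polynomial rate to exist.

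Key Words and Phrases: Information bound, Pointwise rate, Metric entropy, Convex model.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with distribution $P$ and density $p$, known to lie in a subset $\mathbf Q$ of

$$\mathbf P=\{\text{densities } p \text{ on } [0,1] \text{ with } p\le M\},\qquad M>1 .$$

We identify $P$ with $p$ and use the $L_2$ norm $\|\cdot\|$, which on $\mathbf P$ gives the same topology as the variational norm. For $\theta(p)=\int p^2$ the nonparametric information bound is $4\operatorname{Var}p(X)$. Passing to a submodel can only lower it, so local theory suggests the rate $n^{-1/2}$ for every $\mathbf Q$.

Ritov and Bickel (1990, Theorem 1) showed how wrong this can be. They constructed compact sets $\mathbf P_0\subset\mathbf P$ of arbitrarily small diameter such that, for all estimators $\hat\theta_n$ and all $\alpha>0$, some fixed $P\in\mathbf P_0$ has

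$$\limsup_n P[|\hat\theta_n-\theta|\ge n^{-\alpha}]>0. \tag{1.1}$$

(Their technical report prints a lower limit. The proof gives the upper limit, and no more can hold for $\alpha\le1$: a nonrandom sequence running back and forth across $[1,M]$ in steps $n^{-\alpha}$ comes that close to every value of $\theta$ infinitely often.)

Optimal rates are now known for many particular models. On Hölder balls of order $s$ the rate is $n^{-1/2}+n^{-4s/(4s+1)}$; see Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996). Donoho and Nussbaum (1990) and Cai and Low (2005) treat orthosymmetric sets in Gaussian noise. Singh, Sriperumbudur and Póczos (2018) treat Fourier ellipsoids, Goldenshluger and Lepski (2020) Nikolskii classes, and Balakrishnan, Kennedy and Wasserman (2023) neighbourhoods of a pilot estimate. These lower bounds use priors written down in coordinates adapted to the model. Antos and Kontoyiannis (2001) obtain arbitrarily slow pointwise rates for functionals of discrete distributions.

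The closest result to ours that we know is that of Jia and Polyanskiy (2025). For convex orthosymmetric sets in Gaussian noise, they bound the sample size needed for testing from below by the square root of that needed for estimation.

Here we ask which models and which parameters behave as in (1.1), and how large a model can be if the information bound is to be attained.

In Section 2 we treat $\int p^2$ on all closed convex $\mathbf Q\subset\mathbf P$, with no symmetry or smoothness assumed. Sets with property (1.1) exist exactly when the metric entropy of $\mathbf Q$ is not polynomial. Among convex models bounded away from zero, none allows a better rate exponent than a Hölder ball with the same entropy exponent. Thus the smoothness threshold $1/4$ is a case of a general entropy threshold $\varepsilon^{-4}$.

In Section 3 we characterize the existence of a polynomial rate for any bounded parameter on any $\mathbf Q\subset\mathbf P$. For smooth polynomial parameters on closed convex models, the condition is that the influence functions have polynomial entropy.

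Throughout, $C$ denotes a finite constant that may change from line to line.

## 2. Large convex models defeat the bound.

Call a set $\varepsilon$-separated if its points are at mutual distance at least $\varepsilon$. The entropy $H(\varepsilon)\le\infty$ of $\mathbf Q$ is the logarithm of the largest size of an $\varepsilon$-separated subset. It is *polynomial* if $H(\varepsilon)=O(\varepsilon^{-r})$ as $\varepsilon\to0$, for some finite $r$.

We call $\theta$ *strongly convex* if $\theta(p)-c\|p\|^2$ is convex on $\mathbf Q$ for some $c>0$. Examples are $\int p^2$, $\int p\log p$, and $\int p^\nu$ for $1<\nu<2$.

A positive sequence $a_n$ is *out of reach* on $\mathbf Q$ if the following holds. For each $\delta>0$ there are a compact $\mathbf P_0\subset\mathbf Q$ of diameter less than $\delta$, a prior $\Pi$ on $\mathbf P_0$, and integers $n_k\to\infty$ such that, for every sequence of estimators and $\Pi$ almost every $P$,

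$$|\hat\theta_{n_k}-\theta(P)|/a_{n_k}\to\infty\qquad P\text{ almost surely.} \tag{2.1}$$

At such $P$ we have, in particular, $\limsup_nP[|\hat\theta_n-\theta|\ge a_n]=1$.

**Theorem 1:** *Let $\mathbf Q\subset\mathbf P$ be closed and convex. Let $\theta$ be bounded, continuous and strongly convex on $\mathbf Q$. Put $b=2$ if the members of $\mathbf Q$ have a common positive lower bound, and $b=1$ otherwise.*

*a) For $0<\alpha\le 1/2$, the rate $n^{-\alpha}$ is out of reach unless*

$$H(\varepsilon)=O\big(\varepsilon^{-(4/\alpha-2b)}\big).$$

*b) If $H$ is not polynomial, all rates $n^{-\alpha}$, $\alpha>0$, are out of reach, with the same $\mathbf P_0$, $\Pi$ and $n_k$.*

*c) If $\mathbf Q$ is not compact, every sequence $a_n\to0$ is out of reach.*

The theorem of Ritov and Bickel follows from b) with $\mathbf Q=\mathbf P$. Taking $\alpha=1/2$ in a) gives the exponents 6 and 4 of the abstract.

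The next result supplies the converse and shows that the exponents are sharp. Its first part is the classical one step construction.

**Theorem 2:** *Let $\theta=\int p^2$.*

*a) If $\mathbf Q\subset\mathbf P$ has $H(\varepsilon)=O(\varepsilon^{-r})$, $r>0$, there are estimators such that, uniformly on $\mathbf Q$,*

$$\hat\theta_n=\theta+\frac2n\sum_{i=1}^n\big(p(X_i)-\theta\big)+O_P\big(n^{-2/(2+r)}\big).$$

*b) Let $M\ge2$ and $r>2$. There are compact convex models $\mathbf A,\mathbf B,\mathbf C\subset\mathbf P$, the last two bounded away from zero, each with $\log H(\varepsilon)/\log(1/\varepsilon)\to r$, such that:*

- *on $\mathbf A$ the rate $n^{-1/2}+n^{-4/(2+r)}$ is attained uniformly;*
- *on $\mathbf B$ the rate $n^{-1/2}+n^{-4/(4+r)}$ is attained uniformly;*
- *on $\mathbf C$ every $a_n=o(n^{-2/(2+r)})$ is out of reach.*

To combine the theorems, let $\mathbf Q$ be closed and convex and let $r$ be the infimum of the exponents for which $H(\varepsilon)=O(\varepsilon^{-r})$. Let $\alpha^*$ be the supremum of the $\alpha\le1/2$ for which some estimator of $\int p^2$ has error $O_P(n^{-\alpha})$ at each $P\in\mathbf Q$. Then

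$$\min\Big\{\frac12,\frac2{2+r}\Big\}\le\alpha^*\le\min\Big\{\frac12,\frac4{2b+r}\Big\},$$

and neither side can be improved as a function of $r$. For models bounded away from zero, the nonparametric bound is attained if $r<2$, and no $n^{1/2}$ consistent estimator exists if $r>4$. For $2<r\le4$, entropy alone does not decide whether one exists.

Here is the idea behind Theorem 1. Suppose $\mathbf Q$ contains $N$ separated densities, and one observation carries Shannon information $I$ about which is true. Fano's inequality says that the true density cannot be identified if $nI\ll\log N$. This says nothing about $\theta$, which may take the same value at all $N$ points. We show that if $nI\ll\sqrt{\log N}$, the points can be reweighted so that the sample looks as though it came from their mean. The mean belongs to a convex model, and $\theta$ must vary on the way to it.

The following definition isolates what is needed. Let $\pi$ be a finitely supported prior on $\mathbf Q$ and let $m\in\mathbf Q$. Draw $u$ from $\pi$ and then $X_1,\dots,X_n$ from $u$. We call $(\pi,m)$ an $(n,\varepsilon,\eta)$ *decoy* if

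i) $\pi[\|u-m\|<\varepsilon/2]\le\eta$;

ii) for every function $W=W(u)$ with at most $n+1$ values, the law of $(W,X_1,\dots,X_n)$ and the product $\mathcal L(W)\times m^n$ differ by at most $\eta$ on every event.

We first show that decoys suffice. The superposition of independent perturbations at the end of the proof follows Ritov and Bickel.

**Lemma 1:** *Let $\mathbf Q$ and $\theta$ be as in Theorem 1. Suppose there are $(n_k,\varepsilon_k,\eta_k)$ decoys with*

$$n_k\to\infty,\qquad \eta_k\to0,\qquad (a_{n_k}+1/n_k)/\varepsilon_k^2\to0 .$$

*Then $a_n$ is out of reach, and (2.1) holds along a subsequence of the $n_k$.*

**Proof:** We may suppose $0\le\theta\le1$. Take an $(n,\varepsilon,\eta)$ decoy. Let $S$ be uniform on $[0,1]$ and independent of $u$, and put $q=m+S(u-m)$. We claim that for any $p_0\in\mathbf Q$, $0<t\le1$, $a\ge1/n$ and $\hat\theta_n$, the random density $p=(1-t)p_0+tq$ satisfies

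$$E\,P[|\hat\theta_n-\theta(p)|\le a]\le2\eta+\frac{15\sqrt{a/c}}{t\varepsilon}. \tag{2.2}$$

Write $\bar p=(1-t)p_0+tm$ and $p_s=\bar p+st(u-m)$, so that $p=p_S$. Fix $s$ and modify each observation independently as follows. Keep it with probability $st$, replace it by a draw from $m$ with probability $(1-s)t$, and replace it by a draw from $p_0$ otherwise. This turns a sample from $u$ into one from $p_s$, and a sample from $m$ into one from $\bar p$.

Take $W=\lfloor n\theta(p_s)\rfloor$. Then $|\hat\theta_n-\theta(p_s)|\le a$ implies $|\hat\theta_n-W/n|\le2a$, which in turn implies $|\hat\theta_n-\theta(p_s)|\le3a$. Applying ii) to the middle event gives

$$E\,P_{p_s}[|\hat\theta_n-\theta(p_s)|\le a]\le\eta+\Pr[|T-\theta(p_s)|\le3a]. \tag{2.3}$$

Here $T$ is independent of $u$ and has the law of $\hat\theta_n$ under $\bar p$, which does not depend on $s$.

Now fix $T$, and fix $u$ with $\|u-m\|\ge\varepsilon/2$. Let $\ell$ be the measure of the closed set $\{s:|T-\theta(p_s)|\le3a\}$. If $\ell>0$, this set contains three points with gaps at least $\ell/3$. The second divided difference of $s\mapsto\theta(p_s)-T$ at these points is at most $54a/\ell^2$. By strong convexity it is at least $ct^2\varepsilon^2/4$. Hence $\ell\le15\sqrt{a/c}/(t\varepsilon)$. Integrating (2.3) over $s$ and using i) proves (2.2).

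Put $a_k'=a_{n_k}+1/n_k$. Passing to a subsequence, we may assume

$$\sum_k\eta_k<\infty,\qquad\sum_k2^k\sqrt{ka_k'}/\varepsilon_k<\infty .$$

Construct independent $q_k$ from the decoys as above. Fix $p_*\in\mathbf Q$ and $0<\tau<1$, and let $\Pi$ be the law of

$$p=(1-\tau)p_*+\tau\sum_{k\ge1}2^{-k}q_k .$$

Each $q_k$ lies in the convex hull of finitely many members of $\mathbf Q$. Let $\mathbf P_0$ be the set of all such sums, with each $q_k$ ranging over its hull. This set lies in $\mathbf Q$, is compact even for the sup norm, and has diameter at most $\tau M$ in that norm.

Condition on all $q_j$, $j\ne k$, and apply (2.2) with $t=\tau2^{-k}$ and $a=ka_k'$. Summing over $k$,

$$\int\sum_kP[|\hat\theta_{n_k}-\theta(P)|\le ka_k']\,\Pi(dP)<\infty .$$

The sum is therefore finite for $\Pi$ almost every $P$, and the Borel–Cantelli lemma gives (2.1). □

The main step is to find a decoy in an arbitrary separated set. Write $K$ for Kullback–Leibler divergence. For densities $p_1,\dots,p_N$ and a probability vector $\pi$, let

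$$m_\pi=\sum_j\pi_jp_j,\qquad I(\pi)=\sum_j\pi_jK(p_j,m_\pi).$$

Let $\pi^0$ be the uniform vector.

**Lemma 2:** *Let $p_1,\dots,p_N$, $N\ge2$, be $\varepsilon$-separated members of a convex $\mathbf Q\subset\mathbf P$, with $I(\pi^0)\le I_0$. Put*

$$\gamma=\frac{(nI_0+\log 3n)^2}{\log N}.$$

*If $\gamma\le1$, there is an $(n,\varepsilon,2\gamma^{1/3})$ decoy.*

The proof chooses the prior so that it obeys a strong data processing inequality in the sense of Ahlswede and Gács (1976). Anantharam, Gohari, Kamath and Nair (2013) describe such inequalities variationally. Giving up a little entropy to gain approximate independence or concentration is an idea found in Raghavendra and Tan (2012) and Austin (2018). Our use of the chain rule resembles that in the finite de Finetti theorem of Berta, Gavalakis and Kontoyiannis (2023).

**Proof:** Let $\lambda=\gamma^{1/3}(\log N)/I_0$, and let $\pi$ minimize the continuous function

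$$F(\pi)=K(\pi,\pi^0)+\lambda I(\pi)$$

over the simplex. Put $m=m_\pi\in\mathbf Q$. Since $F(\pi)\le F(\pi^0)$,

$$K(\pi,\pi^0)\le\lambda I_0,\qquad I(\pi)\le I_0. \tag{2.4}$$

At most one $p_j$ is at distance less than $\varepsilon/2$ from $m$. Merging all other indices shows that $K(\pi,\pi^0)\ge\pi_j\log N-\log2$. So $\pi_j\le\gamma^{1/3}+\gamma\le2\gamma^{1/3}$, which is i).

For probability vectors $\rho$ carried by the support of $\pi$, define

$$G(\rho)=K(\rho,\pi^0)+\lambda\sum_j\rho_jK(p_j,m)=F(\rho)+\lambda K(m_\rho,m).$$

All terms are finite, and $G(\rho)\ge F(\rho)\ge F(\pi)=G(\pi)$. Thus $\pi$ also minimizes $G$. By the first expression for $G$, the minimizer is proportional to $\exp\{-\lambda K(p_j,m)\}$ on this support, and $G(\rho)-G(\pi)=K(\rho,\pi)$. The second expression now gives

$$\lambda K(m_\rho,m)\le K(\rho,\pi). \tag{2.5}$$

Let $J$ have law $\pi$, let $u=p_J$, and let $W$ be as in ii). Let $\rho_i$ be the posterior law of $J$ given $(W,X_1,\dots,X_{i-1})$. The conditional density of $X_i$ given these variables is $m_{\rho_i}$. Moreover $EK(\rho_i,\pi)$ is their mutual information with $J$, which is at most $\log(n+1)+(i-1)I(\pi)$. By the chain rule, (2.5) and (2.4),

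$$K\big(\mathcal L(W,X_1,\dots,X_n),\,\mathcal L(W)\times m^n\big)=\sum_{i=1}^nEK(m_{\rho_i},m)\le\frac{n\log(n+1)+n^2I_0}{\lambda}\le\gamma^{2/3}.$$

Pinsker's inequality gives ii). □

**Proof of Theorem 1:** We first bound $I(\pi^0)$ for a finite subset of $\mathbf Q$ of diameter $D$. Let $m_0(x)$ and $\sigma^2(x)$ be the mean and variance of $p_J(x)$ under $\pi^0$, so that $\int\sigma^2\le D^2$. Where $m_0>0$, Jensen's inequality with weights $p_J/m_0$ gives

$$E\Big[p_J\log\frac{p_J}{m_0}\Big]\le m_0\log\Big(1+\frac{\sigma^2}{m_0^2}\Big)\le\min\Big\{\sigma,\frac{\sigma^2}{m_0}\Big\}.$$

Integrating over $x$,

$$I(\pi^0)\le CD^b. \tag{2.6}$$

In particular $I(\pi^0)$ is always bounded, because $D\le M$.

c) For some fixed $\varepsilon>0$ there are $\varepsilon$-separated sets of every finite size. For each $n$ choose $N$ so large that $\gamma\le1/n$, and apply Lemmas 2 and 1.

For noncompact $\mathbf Q$, parts a) and b) follow from c) with $a_n=1/\log(n+1)$. So we now assume $\mathbf Q$ compact.

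b) Choose $\varepsilon_k\downarrow0$ with $H(\varepsilon_k)\ge\varepsilon_k^{-3k}$, and put $n_k=\lceil\varepsilon_k^{-k}\rceil$. Lemma 2 applies for large $k$, with $\gamma_k\le Cn_k^2\varepsilon_k^{3k}\to0$. Apply Lemma 1 with $a_{n_k}=\varepsilon_k^3$. For every $\alpha>0$ we eventually have $a_{n_k}\ge n_k^{-3/k}\ge n_k^{-\alpha}$.

a) Put $r=4/\alpha-2b>0$ and suppose $H(\varepsilon)\ne O(\varepsilon^{-r})$. Let $h(\varepsilon)$ be the logarithm of the largest size of an $\varepsilon$-separated subset of diameter at most $4\varepsilon$. Covering $\mathbf Q$ by balls around a maximal $2\varepsilon$-separated set gives $H(\varepsilon)\le H(2\varepsilon)+h(\varepsilon)$. Hence $H(\varepsilon)\le\sum_{j\ge0}h(2^j\varepsilon)$, and there must be $\varepsilon_k\to0$ with

$$L_k=\varepsilon_k^r\,h(\varepsilon_k)\to\infty .$$

Put $\ell_k=\min\{L_k^{1/4},1/\varepsilon_k\}$ and $n_k=\lceil\ell_k\varepsilon_k^{-2/\alpha}\rceil$. For the sets defining $h(\varepsilon_k)$, (2.6) allows $I_0=C\varepsilon_k^b$. Since $2/\alpha=b+r/2$,

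$$n_kI_0+\log3n_k\le C\ell_k\varepsilon_k^{-r/2}.$$

So $\gamma_k\le C\ell_k^2/L_k\to0$ in Lemma 2. Also $(n_k^{-\alpha}+1/n_k)/\varepsilon_k^2\le2\ell_k^{-\alpha}\to0$, and Lemma 1 finishes the proof. □

**Proof of Theorem 2:** a) We estimate $p$ on a net, as in Birgé (1983) and Yang and Barron (1999). Let $P_n$ be the empirical distribution. Let $\hat p$ maximize $2P_nq-\|q\|^2$ over a maximal $\varepsilon$-separated subset of $\mathbf Q$, and let $q_0$ be a member of that subset within $\varepsilon$ of $p$.

If $\Delta=\|q-p\|\ge2\varepsilon$, then $\hat p=q$ implies $(P_n-P)(q-q_0)\ge3\Delta^2/8$. The function $q-q_0$ is bounded by $M$ and has variance at most $9M\Delta^2/4$. By Bernstein's inequality this event has probability at most $\exp(-n\Delta^2/C)$. A union bound with $\varepsilon=n^{-1/(2+r)}$ gives $\|\hat p-p\|^2=O_P(n^{-2/(2+r)})$ uniformly.

Compute $\hat p$ from one half of the sample, and let $P_n'$ be the empirical distribution of the other half. Then

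$$2P_n'\hat p-\|\hat p\|^2-\theta=2(P_n'-P)p+2(P_n'-P)(\hat p-p)-\|\hat p-p\|^2 .$$

The last two terms are $O_P(n^{-2/(2+r)})$. Exchange the halves and average, weighting each estimate by the size of the half that supplies $P_n'$.

b) *The models $\mathbf A$ and $\mathbf B$.* Divide $[0,1/2]$ into intervals $E_j$ of length $1/(2j(j+1))$, $j\ge1$. Divide $E_j$ into $\lceil2^{jr}\rceil$ equal cells. Consider the densities that are constant on each cell and on $(1/2,1]$, with values in $[v,v+2^{-j}]$ on $E_j$. Take $v=0$ for $\mathbf A$ and $v=1/2$ for $\mathbf B$. The value on $(1/2,1]$ then lies in $[1,2]$.

The Varshamov–Gilbert bound on $E_l$ gives $H(2^{-l}/(Cl))\ge2^{lr}/C$. Rounding the values on $E_1,\dots,E_l$ to multiples of $2^{-l}$ gives $H(C2^{-l})\le Cl\,2^{lr}$. So both models have entropy exponent $r$.

Let $\mathcal D$ be the partition formed by the cells of $E_1,\dots,E_l$, the set $\bigcup_{j>l}E_j$, and $(1/2,1]$. Use the $U$ statistic with kernel $\sum_{D\in\mathcal D}1_D(x)1_D(y)/|D|$. Its absolute bias is the squared distance from $p$ to its histogram on $\mathcal D$, which is at most $4^{-l}$. By Hoeffding's formula its variance is at most

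$$\frac Cn+\frac C{n^2}\sum_{D\in\mathcal D}\Big(\frac{P(D)}{|D|}\Big)^2 .$$

The sum is $O(2^{l(r-2)})$ on $\mathbf A$ and $O(2^{lr})$ on $\mathbf B$. Take $2^l$ of order $n^{2/(2+r)}$ and $n^{2/(4+r)}$ respectively.

*The model $\mathbf C$.* Let $N_j=\lceil\exp(2^{jr})\rceil$, and let $R_{ji}$, $j\ge1$, $i\le N_j$, be distinct Rademacher functions. Let $\mathbf C$ be the closed convex hull of the constant 1 and the densities $1+2^{-j}R_{ji}$. Its members take values in $[1/2,3/2]$, and $H(2^{-j})\ge2^{jr}$.

For the upper bound on $H$ we use Maurey's sampling argument (Pisier, 1981). The component of $p-1$ in block $j\le l$ is a convex combination of 0 and the $2^{-j}R_{ji}$. Drawing $4^{l-j}$ of these independently, with the weights of the combination, shows that it is within $2^{-l}$ of an average of that many. The blocks $j>l$ together have norm at most $2^{-l}$. Therefore

$$H(3\sqrt{l+1}\,2^{-l})\le C\sum_{j\le l}4^{l-j}2^{jr}\le C2^{lr},$$

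and the entropy exponent is $r$.

Finally put $\varepsilon=2^{-j}$, $n=\lfloor\varepsilon^{-2-r}/2\rfloor$ and $m=1$. Let $\pi$ be uniform on the $N_j$ densities $1+\varepsilon R_{ji}$, so that i) is immediate. Suppose that $W=w$ at exactly $\nu_w>0$ of these densities. By orthogonality, the $\chi^2$ divergence from $m^n$ of the law of the sample given $W=w$ is

$$\frac{(1+\varepsilon^2)^n-1}{\nu_w}\le\frac{\sqrt{N_j}}{\nu_w}.$$

Averaging over $w$ bounds the $\chi^2$ divergence between the two laws in ii) by $(n+1)/\sqrt{N_j}$, which tends to 0. Lemma 1 applies to any $a_n=o(n^{-2/(2+r)})$. □

## 3. Existence of a rate for a general parameter.

We now drop convexity of both the model and the parameter. For a sequence $f=(f_j)_{j\ge1}$ of measurable functions with $|f_j|\le1$, define

$$d_f(P,Q)=\sup_j\frac{|Pf_j-Qf_j|}{\sqrt{\log(j+1)}} .$$

By Hoeffding's inequality,

$$P[d_f(P_n,P)>xn^{-1/2}]\le2\sum_j(j+1)^{-x^2/2}. \tag{3.1}$$

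So the empirical distribution is uniformly $n^{1/2}$ consistent for $d_f$, as it is for the Kolmogorov distance.

The positive result of Ritov and Bickel (1990, Theorem 4) concerns increasing unions of regular parametric models, among which the Kolmogorov distance selects. The next theorem says that, in $\mathbf P$, a polynomial rate always comes with a structure of this general kind.

**Theorem 3:** *Let $\mathbf Q$ be any subset of $\mathbf P$ and $\theta$ any bounded real function on $\mathbf Q$. The following are equivalent.*

*a) There are estimators such that, at each $P\in\mathbf Q$, $\hat\theta_n-\theta=O_P(n^{-\alpha})$ for some $\alpha=\alpha(P)>0$.*

*b) There are a sequence $f$, sets $\mathbf Q_1\subset\mathbf Q_2\subset\cdots$ with union $\mathbf Q$, and positive constants $C_k,\beta_k$ such that*

$$|\theta(P)-\theta(Q)|\le C_k\,d_f(P,Q)^{\beta_k},\qquad P,Q\in\mathbf Q_k. \tag{3.2}$$

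*Moreover, a) holds with $\alpha$ independent of $P$ if and only if b) holds with $\beta_k$ independent of $k$.*

Le Cam and Schwartz (1960) characterized consistency by a continuity property involving functions of many observations. Blais and Yoshida (2019) give a related qualitative result in property testing. The point of Theorem 3 is that functions of one observation suffice, at only a polynomial cost.

**Proof:** Assume b). We use a minimum distance rule of the type of Yatracos (1985). Fix a countable $L_2$ dense subset of each $\mathbf Q_k$. Take the first $k$ whose subset has a member $\hat P$ with $d_f(\hat P,P_n)<n^{-1/3}$. Take the first such member and put $\hat\theta_n=\theta(\hat P)$. If there is no such $k$, put $\hat\theta_n=0$.

If $P\in\mathbf Q_k$, then by (3.1), with probability tending to 1, we have $\hat P\in\mathbf Q_k$ and $d_f(\hat P,P)\le2n^{-1/3}$. This gives a) with $\alpha=\beta_k/3$.

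For the converse, suppose $0\le\theta\le1$. For any estimators $\hat\theta_n$, define the increasing sets

$$\mathbf Q_k=\{P\in\mathbf Q:\ P[|\hat\theta_n-\theta(P)|>n^{-1/k}]\le1/4\ \text{ for all }n\ge k\}. \tag{3.3}$$

Under a) they cover $\mathbf Q$. We construct $f$ so that (3.2) holds on them, whether or not they cover.

Fix $n$ and integers $0\le l\le n$ and $1\le i\le n$. Let $\phi=1[\hat\theta_n\le l/n]$. Let $\mathcal G$ be the class of all functions

$$g(x)=E\phi(Y_1,\dots,Y_{i-1},x,Y_{i+1},\dots,Y_n),$$

where the $Y$'s are independent with arbitrary densities in $\mathbf P$.

We bound the entropy of $\mathcal G$. Replace the expectation by an average $\hat g$ over $L=\lceil8/\varepsilon^2\rceil$ independent copies of the $Y$'s. Then $E\|\hat g-g\|^2\le1/L$, so the event $\{\|\hat g-g\|<\varepsilon/2\}$ has probability at least $1/2$. As a subset of $[0,1]^{(n-1)L}$ it therefore has Lebesgue measure at least $M^{-nL}/2$. The map from the $Y$'s to $\hat g$ does not depend on $g$, so these events are disjoint for $\varepsilon$-separated $g$. An $\varepsilon$-separated subset of $\mathcal G$ thus has at most $2M^{nL}$ members.

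Take $\varepsilon=1/(8nM)$. Let $\mathcal F_n$ be the union, over $l$ and $i$, of maximal $\varepsilon$-separated subsets of these classes. Then $\log|\mathcal F_n|\le Cn^3$. Let $f$ list $\mathcal F_1,\mathcal F_2,\dots$ in order, so that the members of $\mathcal F_n$ have indices $j$ with $\log(j+1)\le Cn^3$.

Changing the law of one observation at a time gives $P^n\phi-Q^n\phi=\sum_i\int g_i(p-q)$, with $g_i$ in the $i$th class. Approximate each $g_i$ within $\varepsilon$ by a member of $\mathcal F_n$, and use $\|p-q\|\le M$. We obtain

$$|P^n\phi-Q^n\phi|\le Cn^{5/2}d_f(P,Q)+1/8. \tag{3.4}$$

Suppose now that $P,Q\in\mathbf Q_k$, $n\ge k$, and $\theta(Q)-\theta(P)>3n^{-1/k}$. Some $l$ satisfies

$$\theta(P)+n^{-1/k}\le l/n<\theta(Q)-n^{-1/k}.$$

For this $l$ we have $P^n\phi\ge3/4$ and $Q^n\phi\le1/4$, so (3.4) gives $d_f(P,Q)\ge n^{-5/2}/C$. Since this holds for every $n\ge k$ and $\theta$ is bounded, (3.2) follows with $\beta_k=2/(5k)$.

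If $\alpha$ does not depend on $P$, we may take $\alpha\le1$ and replace $n^{-1/k}$ by $n^{-\alpha/2}$ throughout. This gives $\beta_k=\alpha/5$. □

For smooth parameters the condition can be checked on the influence functions. Let $\mathbf Q\subset\mathbf P$ be nonempty, closed and convex. Suppose there are functions $\dot\theta_p$ such that, for all $p,q\in\mathbf Q$,

$$\|\dot\theta_p\|\le C,\qquad\Big|\theta(q)-\theta(p)-\int\dot\theta_p\,(q-p)\Big|\le C\|q-p\|_\infty^2. \tag{3.5}$$

By the mean value theorem on segments, $\theta$ is then Lipschitz in $L_2$, and hence bounded. We measure the entropy of the influence functions in the seminorm

$$\|g\|_{\mathbf Q}=\sup_{q,q'\in\mathbf Q}\int g\,(q-q').$$

For $\mathbf Q=\mathbf P$ this is equivalent to the $L_1$ norm of $g-\int g$.

**Theorem 4:** *Let $\mathbf Q\subset\mathbf P$ be nonempty, closed and convex, and assume (3.5).*

*a) If $\{\dot\theta_p:p\in\mathbf Q\}$ has polynomial entropy, some rate $n^{-\alpha}$, $\alpha>0$, is attained uniformly on $\mathbf Q$.*

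*b) Suppose there is no ball $B$ of $\mathbf Q$ for which $\{\dot\theta_p:p\in B\}$ has polynomial entropy. Then for every sequence of estimators there is a dense set of $P\in\mathbf Q$ at which (1.1) holds for all $\alpha>0$.*

*c) If $p\mapsto\dot\theta_p$ is a polynomial of degree at most $d$ along every segment, for some fixed $d$, then the hypothesis of a) or that of b) holds.*

**Proof:** a) Choose an $\varepsilon$-net from among the $\dot\theta_p$ and truncate its members at $\pm1/\varepsilon$, obtaining $g_1,\dots,g_N$. By (3.5), truncation changes each by $O(\varepsilon)$ in $L_1$, and hence in $\|\cdot\|_{\mathbf Q}$. The mean value theorem gives

$$|\theta(P)-\theta(Q)|\le C\varepsilon+\max_j|Pg_j-Qg_j| .$$

Let $\hat P\in\mathbf Q$ minimize $\max_j|\hat Pg_j-P_ng_j|$ to within $\varepsilon$. By Hoeffding's inequality, uniformly on $\mathbf Q$,

$$\theta(\hat P)-\theta(P)=O_P\big(\varepsilon+\varepsilon^{-1}\sqrt{\log(2N)/n}\big).$$

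If $\log N=O(\varepsilon^{-r})$, take $\varepsilon=n^{-1/(4+r)}$.

b) The sets (3.3) are closed, because the probabilities defining them are lower semicontinuous in $P$. Suppose one of them contains a ball of $\mathbf Q$. Then (3.2) holds on that ball, with exponent $\beta$ say. Let $B$ be the concentric ball of half the radius. For $p\in B$, $q,q'\in\mathbf Q$ and $t$ below a fixed positive number, both arguments of $\theta$ in

$$t\int\dot\theta_p\,(q-q')=\theta(p+t(q-p))-\theta(p+t(q'-p))+O(t^2)$$

lie in the larger ball. Subtracting the same identity for $p'\in B$ gives

$$\|\dot\theta_p-\dot\theta_{p'}\|_{\mathbf Q}\le C\big(t^{-1}d_f(P,P')^\beta+t\big).$$

Optimizing in $t$ shows that $p\mapsto\dot\theta_p$ is Hölder continuous on $B$ for $d_f$.

But $\mathbf P$ has entropy $O(\varepsilon^{-2})$ for $d_f$. Indeed, for $n=\lceil C/\varepsilon^2\rceil$, (3.1) shows that the event $\{d_f(P_n,P)<\varepsilon/2\}$ has probability at least $1/2$, and so Lebesgue measure at least $M^{-n}/2$. These events are disjoint for $\varepsilon$-separated $P$. It follows that $\{\dot\theta_p:p\in B\}$ has polynomial entropy, contrary to assumption.

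So every $\mathbf Q_k$ is nowhere dense. By Baire's theorem a dense set of $P$ lies outside all of them. At each such $P$ the upper limit in (1.1) is at least $1/4$ for every $\alpha>0$.

c) Suppose the entropy is polynomial on a ball $B$ with centre $p_0$. Choose distinct $t_0,\dots,t_d>0$ so small that $p_0+t_i(p-p_0)\in B$ for all $p\in\mathbf Q$. Lagrange's formula gives

$$\dot\theta_p=\sum_{i=0}^dc_i\,\dot\theta_{p_0+t_i(p-p_0)},$$

with $c_i$ independent of $p$. Hence the entropy is polynomial on all of $\mathbf Q$. □

**Note:** 1) Convexity of the model cannot be omitted from Theorem 1. A level set of $\int p^2$ can be closed and noncompact, yet $\theta$ is known on it.

2) The proof of Theorem 1 is unchanged when $[0,1]$ is replaced by $[0,1]^d$, so known entropy estimates can be used directly. Gao and Wellner (2007) show that the coordinatewise nondecreasing functions from $[0,1]^d$ to $[0,1]$ have $L_2$ entropy of order $\varepsilon^{-2(d-1)}$ for $d\ge3$. The map $g\mapsto1+(g-\int g)/2$ carries the lower bound over to the coordinatewise nondecreasing densities with values in $[1/2,3/2]$. For $d\ge4$, therefore, neither $\int p^2$ nor $\int p\log p$ has an estimator that is $n^{1/2}$ consistent at each of these densities.

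3) With $W$ constant, Lemma 2 is a lower bound for testing goodness of fit to $m$ against alternatives at distance at least $\varepsilon/2$. It gives a square root relation of the kind found by Jia and Polyanskiy, for convex models of bounded densities and without orthosymmetry.
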